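\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\ban}{\mathrm{ban}}
\newcommand{\ind}{\mathbf{1}}

\title{No-Substitution Clustering without the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In no-substitution clustering, each point of a stream is irrevocably accepted as a center or rejected when it arrives. The known guarantees rely on a triangle-type inequality. We show that in random order no geometry is needed. Suppose only that the problem can be solved offline: every dataset contains $s$ points whose cost is within a factor $\alpha$ of the optimum. Then the factor $(1+\eps)\alpha$ can be achieved online. For constant $s$ and $\eps$, this takes $O(\log n)$ centers if the stream length $n$ is unknown, and $O(\log^* n)$ centers if it is known. The cost may be asymmetric, and it may depend on several centers jointly, as in subspace clustering. Both bounds are optimal. In particular, we construct a dissimilarity for which seven centers always suffice offline, while every online algorithm needs $\Omega(\log^* n)$.
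\end{abstract}

\section{Introduction}

A common way to summarize a dataset is to choose a few of its members as centers. In the \emph{no-substitution} setting this choice is made online and cannot be revised. Think of a laboratory that receives perishable specimens and must decide at once which ones to preserve, so that every specimen has a good stand-in among those kept.

Moshkovitz \cite{Mos21} determined how many centers a constant approximation of $k$-means requires in this setting, for constant $k\ge2$. The answer is $\Theta(n)$ in arbitrary order, $\Theta(\log n)$ in random order, and $\Theta(1)$ in random order when $n$ is known. She also showed that these bounds are universal among symmetric distances that satisfy a relaxed triangle inequality.

Many costs are not of this kind. One specimen may stand in for another without the converse being true. Likelihood-based divergences violate every relaxed triangle inequality, and a cluster may be a subspace rather than a ball. Are the bounds above a fact about geometry, or a fact about random order?

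There is one evident obstacle. If a few data points cannot represent the data offline, they cannot do so online. We prove that in random order this is the only obstacle, apart from a price of $\log^* n$ centers when $n$ is known. We also prove that this price is unavoidable. Here $\log^* n$ is the number of times one must apply $\log_2$ to $n$ to reach a value of at most $1$.

\subsection{The online framework}

A \emph{dataset} is a finite list of points from a domain $\Omega$. Repeated points count as different members. A \emph{cost function} has two parts:
\begin{itemize}
\item A \emph{loss} $\ell(x,S)\in[0,\infty]$, defined for $x\in\Omega$ and finite $S\subseteq\Omega$. It does not increase when $S$ grows, and it is zero if $x\in S$.
\item A nonempty \emph{benchmark class} $H$ of functions $h:\Omega\to[0,\infty)$.
\end{itemize}
For a dataset $Y$ we write
\[
\cost(Y,S)=\sum_{x\in Y}\ell(x,S),\qquad \opt(Y)=\inf_{h\in H}\sum_{x\in Y}h(x).
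\]
The main example is $k$-clustering under an arbitrary \emph{dissimilarity}, that is, a function $d:\Omega^2\to[0,\infty)$ with $d(x,x)=0$. There $\ell(x,S)=\min_{c\in S}d(x,c)$, and $\opt(Y)$ is the best cost of $k$ centers from $\Omega$.

\begin{definition}
A cost function is \emph{$(s,\alpha)$-representable} if every dataset $Y$ has a subset $T$ with $|T|\le s$ and $\cost(Y,T)\le\alpha\,\opt(Y)$.
\end{definition}

The input $X$ has $n$ points and arrives in uniformly random order. The algorithm knows the cost function, $s$ and $\alpha$. It may remember the past, but it can take a point only upon arrival. If it ends with the centers $S$, it pays $\cost(X,S)$.

\subsection{Our contribution}

\paragraph{Offline implies online.}
For every $(s,\alpha)$-representable cost we obtain the ratio $(1+\eps)\alpha$ with probability $1-\eps$. If $n$ is known, the number of centers is $O(s^2\log^*n)+O_\eps(s^2\log 2s)$ (Theorem~\ref{thm:known}). If $n$ is unknown, it is $O_\eps(s\log(2+n/s))$ in expectation (Theorem~\ref{thm:unknown}). The notation $O_\eps$ hides a factor polynomial in $1/\eps$.

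\paragraph{A new regime.}
There is a $0/1$ dissimilarity under which every dataset contains seven centers of cost zero, yet reaching cost zero online takes $\Omega(\log^*n)$ centers, even with random order and known $n$ (Theorem~\ref{thm:lower}).

\paragraph{The full picture.}
Table~\ref{tab} gives the resulting optimal bounds. The first two lower bounds in its last column are inherited from \cite{Mos21}, since $k$-means is representable.

\begin{table}[h]
\centering
\begin{tabular}{llcc}
order & $n$ & triangle-type costs \cite{Mos21} & all representable costs\\ \hline
arbitrary & known or unknown & $\Theta(n)$ & $\Theta(n)$\\
random & unknown & $\Theta(\log n)$ & $\Theta(\log n)$\\
random & known & $\Theta(1)$ & $\Theta(\log^* n)$
\end{tabular}
\caption{Centers needed for a constant approximation, for the worst cost in each class, when $k$, $s$ and $\alpha$ are constants.}
\label{tab}
\end{table}

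\paragraph{Technical contribution.}
Metric algorithms find good centers in a prefix of the stream and then wait for nearby points. Without geometry there is no notion of nearby. Our replacement is Lemma~\ref{lem:tree}: representability alone forces a good solution that can be built one point at a time, with many choices at every step. Our results concern the number of centers, and we do not optimize running time.

\subsection{Related work}

Hess and Sabato \cite{HS20} studied no-substitution $k$-median for independent samples from a bounded metric space. The algorithms of \cite{Mos21} need no boundedness, and their ratio is $\exp(O(k\log k))$. Hess, Moshkovitz and Sabato \cite{HMS21} obtained a constant ratio with $O(k\log^2k)$ centers for known $n$. For metric costs this is fewer centers than Theorem~\ref{thm:known} uses. Bhattacharjee and Moshkovitz \cite{BM21} gave data-dependent bounds for arbitrary order. All of these works use a triangle-type inequality. Online coresets are known for a restricted family of Bregman divergences \cite{CCDS20}.

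Representability is a form of sample compression \cite{LW86}. Offline selection of a few examples is studied in \cite{HMSY25}. The difficulty of collecting a structure that is recognizable only once it is complete also arises in random graph processes with a budget \cite{FKM22}.

We borrow several ideas. Lemma~\ref{lem:sample} is a weighted version of the compression bound of \cite{LW86}. Mixing weak solutions by duality follows Moran and Yehudayoff \cite{MY16}, and our spread distributions are the block sources of Chor and Goldreich \cite{CG88}. Recursing on the worst-served points resembles the successive sampling of Mettu and Plaxton \cite{MP04}. The acceptance rule of Algorithm~\ref{alg:unknown} is Meyerson's \cite{Mey01}, which was applied to online $k$-means in \cite{LSS16}. Finally, Anbalagan et al.\ \cite{AHL15} constructed digraphs of large girth in which every small set has a common neighbor. Lemma~\ref{lem:digraph} is a labeled strengthening of their theorem, with a different proof.

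\section{Preliminaries}

The following costs are representable.
\begin{itemize}
\item \emph{Triangle-type costs.} If $d$ is symmetric and $d(x,y)\le D(d(x,w)+d(w,y))$, then $k$-clustering is $(k,2D)$-representable, and $k$-means is $(k,2)$-representable. One takes a random point of each optimal cluster \cite{Mos21}.
\item \emph{Divergences on the line.} Suppose $d(x,c)$ does not decrease as $c$ moves away from $x$. This holds for every scalar Bregman divergence, including the Poisson and Itakura--Saito divergences. Replacing each center by its nearest data point on each side shows $(2k,1)$-representability.
\item \emph{Subspace clustering.} Let $H$ consist of the squared distances to unions of $k$ linear subspaces of dimension $j$. Let $\ell(x,S)$ be the least squared distance from $x$ to a span of at most $j$ points of $S$. Every point set has at most $j$ members whose span costs at most $j+1$ times as much as the best $j$-dimensional subspace \cite{DRVW06}. So this cost is $(kj,j+1)$-representable.
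\end{itemize}

It is not enough that the input itself contains good centers. Let $\Omega$ consist of the integers and their finite subsets. Let $d$ be zero on the diagonal and between a set and its elements, and one otherwise. The dataset consisting of $1,\dots,n-1$ and $A=[n-1]\setminus\{i\}$ has two centers of cost zero, $A$ and $i$. If $i$ is random, nothing distinguishes it until $A$ arrives. So an algorithm with $o(n)$ centers pays a positive cost with probability at least $1/2-o(1)$.

Representability extends to positive weights $w$: every $Y$ has a subset $T$ with $|T|\le s$ and
\begin{equation}\label{eq:weights}
\sum_{x\in Y}w(x)\ell(x,T)\le\alpha\inf_{h\in H}\sum_{x\in Y}w(x)h(x).
\end{equation}
Rational weights are simulated by repeating points. Real weights follow by a limit, since there are finitely many choices of $T$.

We write $w(Z)=\sum_{x\in Z}w(x)$ and $t_+=\max(t,0)$. Inside $\ell$ and $\cost$, a sequence stands for its set of entries. In the algorithms, lemmas and claims we assume $\eps\le1/100$. The theorems follow by dividing $\eps$ by a constant.

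\section{Random order and known $n$}

\subsection{The upper bound}

A \emph{$(K,\tau)$-tree} on $Y$ is a nonempty prefix-closed family of sequences over $Y$, of length at most $K$, in which every sequence shorter than $K$ has at least $\tau$ one-point extensions. Its \emph{leaves} are its sequences of length $K$. From now on $K=s(s+1)$.

\begin{lemma}\label{lem:tree}
Let the cost be $(s,\alpha)$-representable and let $m,\tau_0$ be positive integers. Put
\[
b=s\ln\!\big(e(1+m/s)\big)+\ln\frac4\eps,\quad a=\frac{4b}{\eps^2},\quad \tau=\Big\lceil\frac{4K\tau_0}{\eps}\Big\rceil,\quad B=\frac{40\,\tau(1+a)^s}{\eps^{s+2}}.
\]
If $B\le|Y|\le m$, there is a $(K,\tau_0)$-tree on $Y$ in which every leaf $T$ satisfies $\cost(Y\setminus Z,T)\le(1+8\eps)\alpha\,\opt(Y)$ for some $Z$ with $|Z|\le B$.
\end{lemma}

The algorithm never finds this tree explicitly. It evaluates partial solutions by backward induction on a sample, and takes a point whenever doing so does not hurt the evaluation. One such \emph{round} takes $K$ centers and serves all but $\mathrm{polylog}(m)$ of $m$ points. Repeating on the remaining points leads to $\log^*n$ rounds.

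To set this up, draw $n$ independent uniform numbers in $[0,1]$ and give the $t$-th smallest to the $t$-th arrival as its \emph{time}. The times of the points of $X$ are then independent and uniform. Each point also gets an independent uniform \emph{tag} for breaking ties. The \emph{$T$-key} of $x$ is the pair consisting of $\ell(x,T)$ and the tag of $x$, ordered lexicographically.

A \emph{run} with time budget $\gamma\le1/2$ reads consecutive time intervals, called \emph{blocks}, and ignores everything else. It keeps a list of tests, initially empty. A point is \emph{active} if it passes all of them. A round with size bound $m$ uses the parameters
\[
\pi=\frac{\gamma}{(2K+1)\log_2m},\quad \kappa=\lceil(K+2)\log_2m\rceil,\quad z=\Big\lfloor\frac1\gamma\Big(\frac{Cs\ln m}{\eps}\Big)^{Cs}\Big\rfloor,\quad \zeta=\lceil(1+6\eps)\pi z\rceil .
\]
The absolute constant $C$ is chosen so that $\eps z\ge B$ whenever $m\ge3$ and $\tau_0=\lceil8\kappa/\pi\rceil$. We also put $\Lambda(\gamma)=C'(\ln(1/\gamma)+s\ln(s/\eps))$ for a much larger absolute constant $C'$.

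Given stored sets $V,P_1,\dots,P_K$, the \emph{value} of a sequence $T$ of length $K$ is
\[
\val(T)=\int_0^\infty\Big(\frac1\pi\big|\{y\in V:\ell(y,T)>c\}\big|-(1+\eps)^2z\Big)_+dc .
\]
This estimates the cost of $T$ after about $z$ points are dropped. For a sequence $\omega$ of length $j<K$, let $\val(\omega)$ be the $\kappa$-th smallest of the numbers $\val(\omega y)$, $y\in P_{j+1}$. If $|P_{j+1}|<\kappa$, let $\val(\omega)=\infty$.

\begin{algorithm}[h]
\caption{Run$(\gamma)$}\label{alg:run}
\begin{algorithmic}[1]
\STATE $m:=n$
\WHILE{$m>e^{\Lambda(\gamma)}$}
\STATE reserve the next $2K+1$ blocks, each a $\pi$ fraction of the part of $[0,1]$ not yet read by this run
\STATE call the sets of active points in these blocks $V,P_1,\dots,P_K,Q_1,\dots,Q_K$
\STATE store $V,P_1,\dots,P_K$ without taking any center, and let $\omega$ be the empty sequence
\FOR{$j=1$ to $K$}
\STATE take the first $y\in Q_j$ with $\val(\omega y)\le\val(\omega)$ and append it to $\omega$
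\STATE if there is no such $y$, take nothing more from the reserved blocks
\ENDFOR
\IF{$\omega$ has length $K$ and $|V|\ge\zeta$}
\STATE add the test ``the $\omega$-key of $x$ is at least the $\zeta$-th largest $\omega$-key in $V$''
\ENDIF
\STATE $m:=\lfloor(1+9\eps)z\rfloor$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

A run promises nothing for the points it reads, because its choices depend on them. It also leaves some points active. We therefore use two runs. The first is very short, and the points it leaves active are handled as they arrive. The second ignores the first half of the stream. The few points read by the first run are fresh random points from its perspective, so it is likely to serve them all.

\begin{algorithm}[h]
\caption{Online clustering with a representable cost, $n$ known, random order}\label{alg:known}
\begin{algorithmic}[1]
\STATE \textbf{phase 1:} from time $0$, execute Run$(\gamma_1)$ with $\gamma_1=\eps^2e^{-\Lambda(1/2)}$
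\STATE \textbf{phase 2:} pass every later point that is active for this run to Algorithm~\ref{alg:unknown}
\STATE \textbf{phase 3:} from time $1/2$, in parallel with phase 2, execute a fresh Run$(1/2)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:known}
For every $(s,\alpha)$-representable cost and every $\eps\in(0,1)$ there is an algorithm with the following guarantee. Given $n$ and a dataset $X$ of $n$ points in random order, with probability at least $1-\eps$ it takes $O(s^2\log^*n)+O_\eps(s^2\log2s)$ centers and pays at most $(1+\eps)\alpha\,\opt(X)$.
\end{theorem}

The ratio does not grow with the number of rounds. To see why, sort the points by their loss in an optimal solution. Different rounds are charged to almost disjoint ranges of this list. The proof is in Appendix~\ref{app:known}.

\subsection{The iterated logarithm is necessary}

\begin{theorem}\label{thm:lower}
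There are a dissimilarity $d:\Omega^2\to\{0,1\}$ and a constant $c>0$ with two properties.
\begin{enumerate}
\item Every dataset contains at most $7$ centers of cost zero. Thus $7$-clustering is $(7,1)$-representable.
\item For every large $n$ and every randomized algorithm that knows $d$ and $n$, there is a dataset of $n$ points on which, in random order and with probability at least $0.9$, the algorithm pays a positive cost or takes more than $c\log^*n$ centers.
\end{enumerate}
\end{theorem}

Since the optimum is zero, the bound applies to every finite approximation ratio.

To defeat $g$ centers we use $g+1$ \emph{levels}, whose sizes grow like a tower of exponentials. Any point serves its own level, so an algorithm with $g$ centers must serve some level from outside. The construction offers two ways to do this. A level that is densely occupied contains a special triple that serves all higher levels, but such triples are too rare to collect online. Levels that are sparsely occupied can all be served by four points, but the hard input is too dense for that. Offline, the two ways together handle every dataset. The proof is in Appendix~\ref{app:lower}.

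\section{Random order and unknown $n$}

When $n$ is unknown, we take each point with probability proportional to its loss. The scale is set by the optimum of the prefix $X_t=(x_1,\dots,x_t)$, which never exceeds $\opt(X)$. Losses are measured against a set of centers that is refreshed only between epochs. Choose $a_0=O(s\eps^{-3}\log(1/\eps))$ such that
\[
a_0\ge\frac{2b_0}{\eps^3},\quad\text{where } b_0=s\ln\!\big(e(1+a_0/s)\big)+\ln\frac4\eps,
\]
and put $\Psi=32a_0/\eps^6$ and $\beta=\eps/8$.

\begin{algorithm}[h]
\caption{Online clustering with a representable cost, $n$ unknown, random order}\label{alg:unknown}
\begin{algorithmic}[1]
\STATE let $\sigma_1<\sigma_2<\cdots$ be a rate-one Poisson process, and give $x_t$ the time $\sigma_t$
\STATE call the intervals $((1+\beta)^j,(1+\beta)^{j+1}]$, $j\in\mathbb Z$, \emph{epochs}
\FOR{$t=1,2,\dots$}
\STATE $S_t^-:=$ the centers taken in epochs before the epoch of $\sigma_t$
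\STATE $f_t:=\alpha\,\opt(X_t)/\Psi$; draw a coin $u_t$ uniformly from $(0,1)$
\STATE take $x_t$ as a center if $\ell(x_t,S_t^-)>u_tf_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:unknown}
For every $(s,\alpha)$-representable cost and every $\eps\in(0,1)$ there is an algorithm that is not given $n$ and has the following guarantee. On a dataset $X$ of $n$ points in random order, it takes $O_\eps(s\log(2+n/s))$ centers in expectation, and with probability at least $1-\eps$ it pays at most $(1+\eps)\alpha\,\opt(X)$.
\end{theorem}

For fixed $\eps$ this matches, in both $s$ and $n$, the $\Omega(k\log(n/k))$ lower bound of \cite{Mos21} for $k$-means. The proof tracks the total truncated loss of the points that have not yet arrived. While this quantity is well above the target, each epoch has a fixed chance of halving the excess. See Appendix~\ref{app:unknown}.

\section{Conclusion}

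In random order, every offline guarantee for choosing centers from the data carries over to the no-substitution setting. In the worst case the price is $\Theta(\log n)$ centers without knowledge of $n$, and $\Theta(\log^*n)$ with it. Three questions remain. Our lower bound is asymmetric, and we do not know whether symmetry alone restores a constant number of centers. The best dependence on $s$ for known $n$ is open. Finally, the backward induction uses $n^{O(s^2)}$ evaluations of the loss, and Algorithm~\ref{alg:unknown} computes optima of prefixes. It would be useful to have a reduction that preserves polynomial running time.

\appendix
\bigskip
\noindent Appendix~\ref{app:main} proves the three theorems. Appendix~\ref{app:sample} proves a sampling lemma and Lemma~\ref{lem:tree}. Appendix~\ref{app:aux} constructs the two combinatorial objects used in the lower bound.

\section{Proofs of main theorems and claims}\label{app:main}

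\subsection{Random order, known $n$: upper bound}\label{app:known}

Replace $H$ by the closure of its restrictions to $X$. This changes no optimum of a subset of $X$, and now some $h$ attains $\opt(X)$. Let $h_1\ge\dots\ge h_n$ be its values on $X$, and write $h(u,v]=\sum_{u<i\le v}h_i$. We condition on the tags throughout. Given everything a run has read, the times of the other points are independent and uniform on the unread part of $[0,1]$.

\begin{claim}[One round]\label{clm:round}
Condition on what a run has read before a round. Let $Y$ be the set of unread active points, and suppose $|Y|\le m$. With probability at least $1-6/m$, at most $(1+9\eps)z$ points of $Y$ remain active, and the centers of the round serve the rest of $Y$ at cost at most $(1+11\eps)\alpha\,h(z,m]$.
\end{claim}

\begin{proof}
We may assume $Y\neq\emptyset$. The points of $Y$ fall into the blocks independently, with probability $\pi$ for each block. Regard $\val$ as defined on all sequences over $Y$. A \emph{top set} for $T\in Y^K$ consists of the $i$ points of $Y$ with the largest $T$-keys, for some $i$.

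If $|Y|>(1+\eps)z$, let $Y^\circ$ be $Y$ without its $z$ points of largest $h$-value. Then $|Y^\circ|\ge B$ and $\opt(Y^\circ)\le h(z,m]$. Fix the tree that Lemma~\ref{lem:tree} gives on $Y^\circ$ for $\tau_0=\lceil8\kappa/\pi\rceil$. Consider three events.
\begin{enumerate}
\item[(E1)] Every top set $A$, for every $T$, satisfies $\big||A\cap V|/\pi-|A|\big|\le\eps\max(|A|,z)$.
\item[(E2)] For all $j<K$, $\omega\in Y^j$ and $c$: if $\{y\in Y:\val(\omega y)\le c\}$ has at least $\kappa$ points in $P_{j+1}$, then it meets $Q_{j+1}$.
\item[(E3)] If the tree is defined, each of its sequences of length $j<K$ has at least $\kappa$ extensions in the tree by points of $P_{j+1}$.
\end{enumerate}
We have $z\ge B/\eps\ge8\kappa/(\pi\eps^2)$. By the Chernoff bound, (E1) fails with probability at most $2m^{K+1}e^{-\eps^2\pi z/3}\le2m^{K+1}e^{-\kappa}$, and (E3) fails with probability at most $2m^{K-1}e^{-\kappa}$.

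For (E2), fix $j$ and condition on $V,P_{j+2},\dots,P_K$. This determines the sets in question, and at most $m^{j+1}$ of them are nonempty. Given also $P_{j+1}\cup Q_{j+1}$, each of its points is in $P_{j+1}$ independently with probability $1/2$. So each set violates (E2) with probability at most $2^{-\kappa}$. Since $2^{-\kappa}\le m^{-K-2}$, all three events hold with probability at least $1-6/m$. Assume that they do.

If $|Y|\le(1+\eps)z$, then (E1) with $A=Y$ gives $|V|<\zeta$. No test is added and the claim holds. So let $|Y|>(1+\eps)z$. Define
\[
\cost_r(T)=\int_0^\infty\big(|\{y\in Y:\ell(y,T)>c\}|-r\big)_+dc .
\]
For an integer $r$, this is the cost on $Y$ after the $r$ worst points are dropped. The sets in the integrand are top sets. Put $z'=(1+\eps)^2z/(1-\eps)$. Comparing the integrands by (E1) gives
\begin{equation}\label{eq:sandwich}
(1-\eps)\,\cost_{z'}(T)\le\val(T)\le(1+\eps)\,\cost_{(1+\eps)z}(T)\qquad\text{for all }T\in Y^K.
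\end{equation}
As $z+B\le(1+\eps)z$, every leaf of the tree has value at most $W=(1+\eps)(1+8\eps)\alpha\,h(z,m]$. By (E3) and backward induction, the empty sequence has value at most $W$. If $\omega$ has length $j<K$ and finite value, then at least $\kappa$ points $y\in P_{j+1}$ satisfy $\val(\omega y)\le\val(\omega)$. By (E2), so does a point of $Q_{j+1}$. Hence the round completes a sequence $T$ with $\val(T)\le W$. By \eqref{eq:sandwich},
\[
\cost_{z'}(T)\le W/(1-\eps)\le(1+11\eps)\alpha\,h(z,m].
\]

Let $A$ be the set of points of $Y$ that remain active. It is a top set, and $|A\cap V|\le\zeta\le(1+7\eps)\pi z$. So (E1) gives $|A|\le(1+9\eps)z$. If no test was added, then $A=Y$ and we are done. Otherwise $|A\cap V|/\pi\ge(1+6\eps)z>(1+\eps)z'$, so (E1) gives $|A|\ge z'$. Thus $\cost(Y\setminus A,T)=\cost_{|A|}(T)\le\cost_{z'}(T)$.
\end{proof}

\begin{claim}[One run]\label{clm:run}
Run$(\gamma)$ reads a time interval of length at most $\gamma$ and takes a set $S$ of at most $K(\log^*n+O(1))$ centers. Let $U$ be the set of points it does not read, and let $A\subseteq U$ be those that are active at the end. With probability at least $1-\eps$,
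\[
|A|\le e^{\Lambda(\gamma)}\qquad\text{and}\qquad\cost(U\setminus A,S)+\alpha\,\opt(A)\le(1+31\eps)\alpha\,\opt(X).
\]
\end{claim}

\begin{proof}
Let $n=m_0,m_1,\dots$ be the successive values of $m$, and let $z_r$ be the value of $z$ for $m_r$. Put $\Lambda=\Lambda(\gamma)$ and $y_r=\ln m_r/\Lambda$. If $y_r>1$ and $C'$ is large enough, then
\[
\ln m_{r+1}\le\ln\frac2\gamma+Cs\ln\frac{Cs\Lambda}{\eps}+Cs\ln y_r\le\frac\Lambda4(1+\ln y_r).
\]
So $y_{r+1}\le(1+\ln y_r)/4\le y_r/4$. Therefore the number of rounds is $R\le\log^*n+O(1)$, and $m_{r+1}\le m_r^{1/4}$ for $r<R$. The time used is at most $\gamma\sum_{r<R}1/\log_2m_r\le\gamma$. The probability that some round fails is at most $\sum_{r<R}6/m_r\le12e^{-\Lambda}\le\eps$.

Suppose no round fails. By Claim~\ref{clm:round}, $|A|\le m_R\le e^\Lambda$, and $\cost(U\setminus A,S)+\alpha\,\opt(A)$ is at most $(1+11\eps)\alpha$ times
\[
\sum_{r<R}h(z_r,m_r]+h(0,m_R]=\opt(X)+\sum_{r<R}h(z_r,m_{r+1}].
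\]
Since the $h_i$ are nonincreasing, $h(z_r,m_{r+1}]\le9\eps z_rh_{z_r}\le18\eps\,h(z_r/2,z_r]$. The ranges $(z_r/2,z_r]$ are disjoint, because $z_{r+1}\le m_{r+2}\le(2z_r)^{1/4}\le z_r/2$ when $r+1<R$. So the last sum is at most $18\eps\,\opt(X)$. Finally, $(1+11\eps)(1+18\eps)\le1+31\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Consider first the points that phase 1 does not read. Condition on a successful first run, with active set $A$. The points of $A$ reach Algorithm~\ref{alg:unknown} in uniformly random order, and $\ln(2+|A|)=O(\Lambda(\gamma_1))=O(s\log(s/\eps))$. Apply Theorem~\ref{thm:unknown}, proved below, and Markov's inequality. With probability $1-O(\eps)$, phase 2 takes $O_\eps(s^2\log2s)$ centers and serves $A$ at cost at most $(1+O(\eps))\alpha\,\opt(A)$. By Claim~\ref{clm:run}, the points not read in phase 1 then cost at most $(1+O(\eps))\alpha\,\opt(X)$ in total.

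The points that phase 1 reads have times in $[0,\gamma_1]$. Call such points \emph{early}. For them, condition only on what the second run reads, and suppose that this run is successful. Its unread time includes $[0,1/2]$, so each of its unread points is early with probability at most $2\gamma_1$. The probability that one of its active points is early is at most $2\gamma_1e^{\Lambda(1/2)}=2\eps^2$. The expected cost of its inactive early points is at most $4\gamma_1\alpha\,\opt(X)$. So this cost is at most $4\eps\alpha\,\opt(X)$ with probability at least $1-\eps$. A union bound completes the proof.
\end{proof}

\subsection{Random order, known $n$: lower bound}\label{app:lower}

Fix an integer $g\ge2$ and put $L=g+1$, $r=3L$ and $J=gL$. We build a finite domain $\Omega_g$ with levels $i=1,\dots,L$. Level $i$ is defined from the lower levels in three steps.
\begin{enumerate}
\item Apply Lemma~\ref{lem:digraph} to the label set $\mathcal F_1\times\dots\times\mathcal F_{i-1}$ with the uniform measure. For $i=1$ this is a single label. Call the resulting digraph $D_i$.
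\item A \emph{profile} of level $i$ is a tuple $(v_1,\dots,v_i;I_1,\dots,I_{i-1})$, where $v_j$ is a vertex of $D_j$ and $I_j\subseteq[N_j]$ contains no edge of $G_j$. Let $\Pi_i$ be the set of these profiles.
\item Apply Lemma~\ref{lem:gadget} with $u_i=C_0r^{2J}|\Pi_i|$. It gives a set $[N_i]$ of \emph{names}, a $3$-uniform hypergraph $G_i$ on the names, and a list $\mathcal F_i$ of functions $[N_i]\to\mathbb Z_r$.
\end{enumerate}
A point of level $i$ is a profile in $\Pi_i$ together with a name in $[N_i]$. For a point $x$ of level $i$ and a center $c$ of level $i'$, set $d(x,c)=1$ if all of the following hold, and $d(x,c)=0$ otherwise.
\begin{enumerate}
\item[(D1)] $i'\ne i$.
\item[(D2)] For every $j\le\min(i,i')$, the digraph $D_j$ has an arc from $v_j(c)$ to $v_j(x)$.
\item[(D3)] If $i'<i$, the name of $c$ belongs to $I_{i'}(x)$.
\item[(D4)] If $i'>i$, then for every $j$ with $i<j\le i'$, the $i$-th function in the label of $v_j(c)$ vanishes at the name of $x$.
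\end{enumerate}
We say that $c$ \emph{serves} $x$ if $d(x,c)=0$.

\begin{claim}\label{clm:seven}
Every $Y\subseteq\Omega_g$ is served by at most $7$ of its points.
\end{claim}

\begin{proof}
Suppose that at some level the names occurring in $Y$ contain an edge, and let $i$ be the lowest such level. Choose three points whose names form an edge of $G_i$. They serve level $i$ by (D1). They serve every higher point $x$ by (D3), because $I_i(x)$ contains no edge. Remove the levels $i,\dots,L$ from $Y$.

Now the set $R_i$ of names occurring at each level $i$ contains no edge, so $|R_i|<u_i^4$. We show that four points suffice. Assume $Y\ne\emptyset$. Call an index $j$ \emph{cyclic} if the vertices $v_j(x)$, over the points $x\in Y$ of level at least $j$, contain a directed cycle of $D_j$. Loops count as cycles. Let $j$ be the largest cyclic index, or $0$ if there is none.

Suppose $Y$ has points of level at least $j+1$. Their vertices in $D_{j+1}$ induce an acyclic digraph, which has a sink. A point that carries this sink serves all of them by (D2). One more point serves level $j$, if that level occurs.

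It remains to serve the levels below $j$. Let $R$ be the disjoint union of $R_1,\dots,R_{j-1}$, and assume $R\neq\emptyset$. Each label of $D_j$ restricts to a pattern $R\to\mathbb Z_r$. By Lemma~\ref{lem:gadget}(c), the labels with a given pattern have measure at most $(1+1/L)^Lr^{-|R|}\le3r^{-|R|}$. By Lemma~\ref{lem:digraph}, the labels on the cycle have measure greater than $1/L=3/r$. So they realize more than $r^{|R|-1}$ patterns. There are only $r^{|R|-1}$ patterns up to adding a constant, so two of the realized patterns differ by a nonzero constant. These two have no common zero. By (D4), two points that carry the corresponding vertices serve all levels below $j$.
\end{proof}

The hard dataset is random. For each level $i$ and each profile in $\Pi_i$, it contains $u_i^5$ points with that profile and with independent uniform names. Level $i$ thus has at most $u_i^6$ points. Let $n_g$ be the total number of points.

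\begin{claim}\label{clm:hard}
For every online algorithm, the probability that it serves this dataset with at most $g$ centers is at most $0.1$.
\end{claim}

\begin{proof}
We exclude two bad events. The first is that, for some level $i$, some profile and some set of at most $J$ functions in $\mathcal F_i$, no point with that profile has a name at which all these functions vanish. We have $\ln|\mathcal F_i|^J\le2Ju_i^4\ln r$ and $u_ir^{-J}\ge C_0J\ln r$. By Lemma~\ref{lem:gadget}(d), for large $C_0$ this event has probability at most
\[
\sum_{i\le L}|\Pi_i|\,|\mathcal F_i|^J\exp(-u_i^5r^{-J}/2)\le0.05 .
\]

The second is that some point arrives while at most $g$ centers have been taken, and its name forms an edge with the names of two centers of its level. The name of an arriving point is uniform, given its level and the past. By Lemma~\ref{lem:gadget}(b), this event has probability at most
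\[
\sum_{i\le L}u_i^6\binom g2\frac{2u_i}{u_i^8}\le\sum_{i\le L}\frac{g^2}{u_i}\le0.05 .
\]

Suppose that neither event occurs and that at most $g$ centers are taken. Some level $i$ contains no center. For $j\le i$, let $v_j$ be a common out-neighbor of the vertices $v_j(c)$ over all centers $c$ of level at least $j$. For $j<i$, let $I_j$ be the set of names of the centers of level $j$; it contains no edge. This defines a profile of level $i$, and every point with this profile satisfies (D1)--(D3) for every center. Over all centers, (D4) involves at most $gL=J$ functions from $\mathcal F_i$. Some point of the dataset has this profile and a name at which they all vanish. No center serves that point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Omega$ be the disjoint union of all the domains $\Omega_g$ and one padding point. Points in different domains serve each other. The padding point is served by every point and serves only itself. A dataset that meets two domains is served by two of its points. Together with Claim~\ref{clm:seven}, this proves the first property.

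The label set of $D_{i+1}$ has size $\exp(u_i^{O(1)})$, and $|\Pi_{i+1}|\le|\Pi_i|\,2^{N_i}|D_{i+1}|$. By Lemma~\ref{lem:digraph}, $u_{i+1}$ is at most a fourfold iterated exponential of $u_i$. Since $u_1=\exp(O(g^2\log g))$, we get $\log^*n_g=O(g)$.

Given a large $n$, choose $g=\Omega(\log^*n)$ with $n_g\le n$, and add $n-n_g$ copies of the padding point to the hard dataset. The proof of Claim~\ref{clm:hard} is unaffected. Averaging over the names gives a fixed dataset with the second property.
\end{proof}

\subsection{Random order, unknown $n$}\label{app:unknown}

Fix $t\le n$, and condition on the unordered set $X_t$ and on $\sigma=\sigma_{t+1}$. Then $f=f_t$ is fixed. The points of $X_t$ have independent uniform times in $[0,\sigma]$ and independent coins. Put $\psi(x,S)=\min(1,\ell(x,S)/f)$, or $\psi(x,S)=\ind[\ell(x,S)>0]$ if $f=0$.

Call $\rho\in(0,1)$ a \emph{boundary} if $\rho\sigma$ is an endpoint of an epoch. Let $S_\rho$ be the set of centers taken up to time $\rho\sigma$, let $U_\rho$ be the set of points of $X_t$ with later times, and put $\Phi_\rho=\sum_{x\in U_\rho}\psi(x,S_\rho)$.

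\begin{claim}\label{clm:drift}
For every boundary $\rho$, the excess $\Delta_\rho=(\Phi_\rho-(1+6\eps)\Psi)_+$ satisfies $\E\Delta_\rho\le16a_0/(\eps\rho)$.
\end{claim}

\begin{proof}
Let $\rho$ and $\rho'=(1+\beta)\rho$ be boundaries, and condition on the history up to time $\rho\sigma$. Each point of $U_\rho$ falls in the next epoch independently with probability $\pi=\beta\rho/(1-\rho)$. We always have $\Delta_{\rho'}\le\Delta_\rho$.

Suppose $\pi\Phi_\rho\ge a_0$. Let $Y$ be the set of points of $U_\rho$ with $\psi(x,S_\rho)>0$, and put $p(x)=a_0\psi(x,S_\rho)/\Phi_\rho$. Let $R$ consist of the points of $Y$ that fall in the next epoch and have a coin below $p(x)/\pi$. Each $x\in Y$ belongs to $R$ independently with probability $p(x)$. All of $R$ is taken, because $p(x)/\pi\le\psi(x,S_\rho)$ and $f_{t'}\le f$ for $t'\le t$.

Apply Lemma~\ref{lem:sample} with $F=\emptyset$ and $b=b_0$, and note that $\alpha\,\opt(Y)\le\Psi f$. With probability at least $\eps/2$ it gives $T\subseteq R$ and $Z$ for which
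\[
\Phi_{\rho'}\le\sum_{x\in Y\setminus Z}\psi(x,T)+\sum_{x\in Z}\psi(x,S_\rho)\le(1+4\eps)\Psi+\frac{\Phi_\rho}{a_0}\cdot\frac{2b_0}{\eps^2}\le(1+4\eps)\Psi+\eps\Phi_\rho .
\]
Then $\Delta_{\rho'}\le\eps\Delta_\rho$. So the conditional expectation of $\Delta_{\rho'}$ is at most $(1-\eps/4)\Delta_\rho$.

If instead $\pi\Phi_\rho<a_0$, then $\Delta_\rho\le a_0/(\beta\rho)$. Combining the two cases,
\[
\E\Delta_{\rho'}\le\Big(1-\frac\eps4\Big)\E\Delta_\rho+\frac\eps4\cdot\frac{a_0}{\beta\rho}=\Big(1-\frac\eps4\Big)\E\Delta_\rho+\frac{2a_0}{\rho}.
\]
If the claim holds for $\rho$, the right side is at most $(1-\eps/8)16a_0/(\eps\rho)\le16a_0/(\eps\rho')$. The claim holds for all small $\rho$ because $\Delta_\rho\le t$, so it follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
We first count the centers. Choose a boundary $\rho\in[1/8,1/4]$. Claim~\ref{clm:drift} gives $\E\Phi_\rho\le2\Psi$, and Chebyshev's inequality gives $\Pr(|U_\rho|<t/2)\le4/t$. Given a history with $|U_\rho|\ge t/2$, the point $x_t$ is uniform in $U_\rho$, and $S_t^-\supseteq S_\rho$. So $x_t$ is taken with probability at most $2\Phi_\rho/t$. Given the set $X_t$, we therefore have
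\begin{equation}\label{eq:rate}
\Pr(x_t\text{ is taken})=\E\,\psi(x_t,S_t^-)\le(4\Psi+4)/t\le5\Psi/t .
\end{equation}
Summing $\min(1,5\Psi/t)$ over $t\le n$ gives $O(\Psi\log(2+n/\Psi))$ centers in expectation.

We now bound the cost. Whether or not $x_t$ is taken, its final loss is at most $\min(\ell(x_t,S_t^-),f_t)$. By \eqref{eq:rate}, the expectation of this quantity is at most $5\alpha\,\E\,\opt(X_t)/t\le5\alpha\,\opt(X)/n$. So with probability at least $1-\eps$, the first $\lfloor\eps^2n\rfloor$ points cost at most $5\eps\alpha\,\opt(X)$.

For the other points, take $t=n$ and a boundary $\rho\in[\eps^3/2,\eps^3]$. By Markov's inequality, with probability at least $1-\eps$ at most $\eps^2n$ points lie outside $U_\rho$. The points of $U_\rho$ cost at most $f_n\Phi_\rho$. Claim~\ref{clm:drift} gives $\E\Delta_\rho\le\eps^2\Psi$, so $\Phi_\rho\le(1+7\eps)\Psi$ with probability at least $1-\eps$. Altogether, the cost is at most $(1+12\eps)\alpha\,\opt(X)$ with probability at least $1-3\eps$.
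\end{proof}

\section{Random samples}\label{app:sample}

Throughout this appendix the cost is $(s,\alpha)$-representable.

\subsection{A sample contains a good solution}

\begin{lemma}\label{lem:sample}
Let $Y$ be a linearly ordered dataset, let $p:Y\to(0,1]$, and let $b\ge s\ln(e(1+p(Y)/s))+\ln(4/\eps)$. Let $R$ contain each $x\in Y$ independently with probability $p(x)$. Let $F\subseteq Y$ be a random set such that the event $x\in F$ is determined by the part of $R$ preceding $x$. With probability at least $\eps/2$, there are $T\subseteq R\setminus F$ and $Z\subseteq Y$ with
\[
|T|\le s,\qquad p(Z)\le2b/\eps^2,\qquad\cost(Y\setminus(F\cup Z),T)\le(1+4\eps)\alpha\,\opt(Y).
\]
\end{lemma}

\begin{proof}
There are finitely many choices of $R$, $T$ and $Z$. So it suffices to prove the statement with an arbitrary $M>\alpha\,\opt(Y)$ in place of $\alpha\,\opt(Y)$. Put $\lambda=b/(\eps M)$. For a fixed $T\subseteq Y$, put $v_x=\lambda\ell(x,T)/p(x)$ and
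\[
W_T=\prod_{x\notin F}e^{p(x)(1-e^{-v_x})}\prod_{x\in R\setminus F}e^{-v_x}.
\]
Reveal $R$ in order. The factor contributed by a point $x\notin F$ has conditional expectation $e^{\theta}(1-\theta)\le1$, where $\theta=p(x)(1-e^{-v_x})$. Points of $T$ contribute the factor $1$, since their loss is zero. Hence $\E[\ind[T\subseteq R]\,W_T]\le\prod_{x\in T}p(x)$. The sum of these bounds over $|T|\le s$ is at most
\[
\sum_{j\le s}\frac{p(Y)^j}{j!}\le\big(e(1+p(Y)/s)\big)^s\le\frac\eps4\,e^b .
\]
So with probability at least $1-\eps/4$, every $T\subseteq R$ with $|T|\le s$ has $W_T\le e^b$.

Choose $h\in H$ with $\alpha h(Y)\le M$. By Markov's inequality, $\alpha\sum_{x\in R}h(x)/p(x)\le(1+\eps)M$ with probability at least $\eps/(1+\eps)\ge3\eps/4$. Both events hold with probability at least $\eps/2$. In that case, apply \eqref{eq:weights} to $R\setminus F$ with weights $1/p$. It gives a set $T$ with $\sum_{x\in R\setminus F}v_x\le\lambda(1+\eps)M$. Since $W_T\le e^b$,
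\[
\sum_{x\notin F}p(x)(1-e^{-v_x})\le b+\lambda(1+\eps)M=\lambda(1+2\eps)M .
\]
Let $Z=\{x\notin F:v_x>\eps\}$. The inequality $1-e^{-v}\ge\min(v,\eps)/(1+\eps)$ now gives
\[
\lambda\,\cost(Y\setminus(F\cup Z),T)+\eps\,p(Z)\le\lambda(1+4\eps)M .
\]
Both bounds follow, because $\lambda M=b/\eps$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tree}}

A \emph{$\tau$-rule} assigns to each sequence $\omega$ over $Y$ a set $\ban(\omega)$ of fewer than $\tau$ points. A sequence is \emph{legal} if none of its entries is banned by the prefix that precedes it. We use the following fact, for any length $j$ and any $\tau$.
\begin{quote}
$(*)$ If $G\subseteq Y^j$ contains a legal sequence for every $\tau$-rule, then some $(j,\tau)$-tree has all its leaves in $G$.
\end{quote}
To prove it, call the members of $G$ winning, and call a shorter sequence winning if it has at least $\tau$ winning extensions. If the empty sequence is winning, we obtain the tree. Otherwise, let each non-winning sequence ban its winning extensions. No member of $G$ is legal for this rule.

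Call a random sequence \emph{spread} if, given any prefix, each point has probability at most $1/\tau$ of being the next entry. These are linear constraints on its distribution.

\paragraph{Step 1: an extremal distribution.}
Put $M=\alpha\,\opt(Y)$. Call a pair $(T,Z)$ with $T\in Y^s$ and $Z\subseteq Y$ \emph{valid} if $\cost(Y\setminus Z,T)\le(1+4\eps)M$. The distributions on valid pairs for which $T$ is spread form a compact convex set $\mathcal D$. It is nonempty, since $|Y|\ge\tau$ and $(T,Y)$ is always valid. Choose a member of $\mathcal D$ that minimizes
\[
\Phi=\sum_{x\in Y}q(x)^{s+1},\qquad\text{where }q(x)=\Pr(x\in Z).
\]
Put $w=q^s$. The derivative of $\Phi$ in the direction of any other member of $\mathcal D$ is nonnegative. Hence
\begin{equation}\label{eq:foc}
\E\,w(Z)\ge\Phi\qquad\text{under every distribution in }\mathcal D .
\end{equation}

\paragraph{Step 2: the minimum is small.}
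Put $\Gamma=4\tau(1+a)^s/\eps$. We show that $\Phi\le2\Gamma$, and we may assume $\Phi>a$. Let $G$ be the set of $T\in Y^s$ that belong to a valid pair with $w(Z)\le\Phi/2+\Gamma$. Fix any $\tau$-rule. We will find a legal member of $G$.

Order $Y_+=\{x:w(x)>0\}$ by decreasing $w$. Sample $R\subseteq Y_+$ with probabilities $p=aw/\Phi\le1$, and note that $\sum_xp(x)q(x)=a$. Let $F$ be the set of $x\in Y_+$ that are banned by some increasing sequence of fewer than $s$ points of $R$, all of which precede $x$. The empty sequence is allowed.

A point that enters $F$ because of $x_1<\dots<x_j$ has weight at most $q(x_j)^s\le q(x_1)\cdots q(x_j)$. For $j=0$ its weight is at most $1$. Therefore
\[
\E\,w(F)\le\tau\sum_{j<s}\ \sum_{x_1<\dots<x_j}\ \prod_{i\le j}p(x_i)q(x_i)\le\tau\sum_{j<s}\frac{a^j}{j!}\le\tau(1+a)^s .
\]
So $w(F)\le\Gamma$ with probability at least $1-\eps/4$. With positive probability, this event and the conclusion of Lemma~\ref{lem:sample} for $Y_+$ hold together. The lemma gives $T\subseteq R\setminus F$ and a set $Z_0$ with $p(Z_0)\le a/2$, that is, $w(Z_0)\le\Phi/2$.

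Listed in increasing order, $T$ is legal because it avoids $F$. Extend it legally to length $s$, which is possible since $|Y|\ge\tau$. Together with $Z=Z_0\cup F\cup(Y\setminus Y_+)$ it forms a valid pair, so it belongs to $G$.

By $(*)$, some $(s,\tau)$-tree has all its leaves in $G$. Walking down this tree by uniform choices gives a spread sequence, and so a member of $\mathcal D$ under which $w(Z)\le\Phi/2+\Gamma$ always. By \eqref{eq:foc}, $\Phi\le2\Gamma$.

\paragraph{Step 3: independent repetition.}
Draw $s+1$ independent pairs $(T_i,Z_i)$ from the minimizer. The concatenation $T$ of the $T_i$ has length $K$ and is spread. Put
\[
Z=\{x:q(x)>\eps\}\cup\bigcap_iZ_i .
\]
The first set has at most $\Phi/\eps^{s+1}$ points, and the second has expected size $\Phi$. So $|Z|\le5\Phi/\eps^{s+1}\le B$ with probability at least $1-\eps/4$.

Serve each $x\notin Z$ by the first $T_i$ with $x\notin Z_i$. Let $\bar\ell(x)=\E[\ell(x,T_1);\,x\notin Z_1]$, so that $\sum_x\bar\ell(x)\le(1+4\eps)M$. By independence,
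\[
\E\,\cost(Y\setminus Z,T)\le\sum_{x:\,q(x)\le\eps}\bar\ell(x)\big(1+q(x)+q(x)^2+\cdots\big)\le(1+6\eps)M .
\]
By Markov's inequality, $\cost(Y\setminus Z,T)\le(1+8\eps)M$ with probability at least $3\eps/4$. Thus $T$ has the property required of a leaf with probability at least $\eps/2$.

For any $\tau_0$-rule, $T$ is illegal with probability at most $K\tau_0/\tau\le\eps/4$. So some legal sequence has the required property, and $(*)$ gives the tree.\qed

\section{Auxiliary claims}\label{app:aux}

\begin{lemma}\label{lem:digraph}
Let $\mu$ be a probability measure on a finite label set $\Sigma$, and let $g\ge1$. There is a digraph with at most $|\Sigma|\cdot4^{2^{|\Sigma|}}$ vertices, each carrying a label from $\Sigma$, with two properties. Every set of at most $g$ vertices has a common out-neighbor. The labels on every directed cycle, including every loop, form a set of measure greater than $1/(g+1)$.
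\end{lemma}

\begin{proof}
Let $\mathcal A$ be the family of subsets of $\Sigma$ of measure at most $1/(g+1)$, and let $M=|\mathcal A|$. A vertex is a pair $(\lambda,c)$, where $\lambda\in\Sigma$ is its label and $c:\mathcal A\to\{0,1,2,\dots\}$ has sum at most $M$. There are $|\Sigma|\binom{2M}{M}\le|\Sigma|4^M$ vertices. Draw an arc from $(\lambda,c)$ to $(\lambda',c')$ if $c'(A)>c(A)$ for every $A\in\mathcal A$ that contains $\lambda'$.

If the labels on a cycle formed a set $A\in\mathcal A$, then $c(A)$ would increase strictly all around the cycle, which is impossible.

Given at most $g$ vertices $(\lambda_i,c_i)$, define $c_\lambda(A)=\ind[\lambda\in A]\,(1+\sum_ic_i(A))$. For $\lambda$ drawn from $\mu$, the expected sum of $c_\lambda$ is at most $(M+gM)/(g+1)=M$. So some $(\lambda,c_\lambda)$ is a vertex, and it is a common out-neighbor.
\end{proof}

\begin{lemma}\label{lem:gadget}
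There is an absolute integer constant $C_0$ with the following property. Let $L,r,J$ be as in Appendix~\ref{app:lower}, let $u\ge C_0r^{2J}$ be an integer, and let $N=u^8$. There are a $3$-uniform hypergraph $G$ on $[N]$ and a list $\mathcal F$ of $u^5r^{u^4}$ functions $[N]\to\mathbb Z_r$ such that:
\begin{enumerate}
\item[(a)] every set of $u^4$ elements contains an edge of $G$;
\item[(b)] every pair of elements lies in at most $2u$ edges;
\item[(c)] if $|R|\le u^4$, then each pattern $R\to\mathbb Z_r$ is the restriction of at most a $(1+1/L)r^{-|R|}$ fraction of $\mathcal F$;
\item[(d)] any $J$ or fewer members of $\mathcal F$ have at least $Nr^{-J}/2$ common zeros.
\end{enumerate}
\end{lemma}

\begin{proof}
Include each triple independently with probability $u^{-7}$, and choose the functions independently and uniformly. It suffices to check (c) for $|R|=u^4$. By union bounds and the Chernoff bound, the four properties fail with probabilities at most
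\[
N^{u^4}e^{-u^5/7},\qquad N^2e^{-u/3},\qquad(Nr)^{u^4}e^{-u^5/(3L^2)},\qquad|\mathcal F|^Je^{-Nr^{-J}/8},
\]
respectively. Each of $L^2$, $r^J$ and $J\ln r$ is at most $\sqrt u$, and $\ln|\mathcal F|\le2u^4\ln r$. So each of the four bounds is below $1/4$ when $C_0$ is large.
\end{proof}

\end{document}
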